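# Sharp bounds on the always-survivor causal effect without ignorability or monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the survivor average causal effect (SACE) when the outcome is truncated by death and the treatment may be confounded. Existing sharp bounds with covariates dispense with monotonicity but retain ignorability. We remove that assumption too. Under general convex restrictions on the marginal laws of the potential outcomes, sharp bounds on the SACE follow from sharp bounds on an ordinary average effect in which death receives a score. For a class of models containing the marginal sensitivity model, each endpoint is the point where one explicit integral of tail probabilities changes sign. Covariates and outcome distributions are arbitrary, subject to integrability. We also determine how well the endpoints can be estimated under the marginal sensitivity model. With $n$ observations, a covariate with $k$ levels and a square-integrable outcome, the minimax error has exact order $\min\{1,\sqrt{k/(n\log(ek))}\}$. No density or margin condition is imposed.

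## 1 Introduction

A patient who has died has no quality of life to record, and a person without a job has no wage. For outcomes 'truncated by death' in this way, principal stratification (Frangakis and Rubin, 2002) leads to the SACE, the mean effect among those who would survive under either treatment.

Zhang and Rubin (2003) bounded the SACE in randomized experiments, and Imai (2008) established sharpness. Lee (2009) and Semenova (2025) used covariates under monotonicity of survival or its conditional version. Without monotonicity, Freiman and Small (2014) treated a binary covariate. Our starting point is Theorem 3.1 of Chen, Cui and Yang (2024), who allowed arbitrary covariates and square-integrable outcomes by solving a linear program at each outcome threshold and integrating. They weighted their conditional bounds by the smallest feasible always-survivor shares. The true weights are unknown, and the resulting interval can exclude the SACE (Section 6).

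Semenova, Khandamiryan and Korobka (2026) solved this aggregation problem, and theirs is the closest work to ours. Under ignorability, they expressed the sharp bound as a fractional program, reduced it to a scalar equation, and gave an efficient estimator under regularity and first-stage rate conditions. They also treated more general response-type models and caps on violations of monotonicity. Ji, Lei and Spector (2023) developed transport duality for problems in which the two marginal laws are identified.

A separate literature relaxes ignorability. Tan (2006) introduced the marginal sensitivity model, Dorn and Guo (2023) found sharp bounds on average effects under it, and Masten, Poirier and Ren (2025) covered quantile and distributional effects. For principal effects, Chen, Harhay and Li (2026) relaxed principal ignorability, and Picchetti (2026) relaxed monotonicity and independence of an instrument.

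However, we know of no sharp characterization of the SACE for general outcomes and covariates when neither ignorability nor monotonicity is assumed. Confounding changes both who survives and what the survivors' outcomes are. Since death has no fixed rank among the outcomes, no fixed worst-case law is available to insert into the existing bounds.

This paper makes four contributions. (1) We obtain sharp bounds under general convex restrictions on confounding. (2) For a class of sensitivity models we reduce them to an explicit tail-probability formula. Its ignorable case corrects the population bound of Chen et al. (2024) and recovers the sharp bound of Semenova et al. (2026) without quantiles or optimization over shares. (3) We solve the model with a common unmeasured confounder. (4) We find the exact minimax rate for estimating the bounds under the marginal sensitivity model with a discrete covariate. To our knowledge, the formula and the rate are new even under ignorability.

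Section 2 fixes notation. Sections 3 and 4 give the bounds, Section 5 treats estimation, Section 6 gives examples, and Section 7 concludes. All proofs are in Appendix A.

## 2 Truncation by death with a confounded treatment

Let $Z\in\{0,1\}$ be the treatment, $W$ the covariates, $S(z)$ the potential survival status and $Y(z)$ the potential outcome. Put $V(z)=Y(z)$ if $S(z)=1$ and $V(z)=\dagger$ otherwise. We set $\dagger+\lambda=\dagger$, and events such as $\{V\le y\}$ and $\{|V|>y\}$ exclude $\dagger$. We observe $(W,Z,V)$.

**Assumption 1 (Consistency and overlap).** $V=V(Z)$, and $e_z(W)=\Pr(Z=z\mid W)>0$ for $z=0,1$.

Let $P_{zw}$ be the law of $V$ given $Z=z$ and $W=w$. In the notation of Chen et al. (2024),
$$F_{11\cdot zw}(y)=P_{zw}(V\le y),\qquad F_{01\cdot zw}(y)=P_{zw}(V>y),\qquad P_{0\cdot zw}=P_{zw}(V=\dagger).$$
The always-survivor stratum is $g_0=\{S(1)=S(0)=1\}$, and
$$\mathrm{SACE}=E\{Y(1)-Y(0)\mid g_0\}.$$

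Let $L$ and $R$ be the infimum and supremum of the SACE over all laws that agree with the data and the assumptions and have $\Pr(g_0)>0$. We suppose throughout that such a law exists. These are the sharp bounds. We state results for $L$, since $-R$ is the lower bound for the outcome $-Y$. Let $\pi_{\min}$ be the infimum of $\Pr(g_0)$ over compatible laws.

## 3 Nonparametric bounds without ignorability

Let $X$ consist of $W$ and possibly further variables, observed or not. Let $\mathcal M$ be the set of laws of $(X,V(1),V(0))$ compatible with the data and with the analyst's assumptions.

**Assumption 2 (Convex marginal restrictions).**

(a) $\mathcal M$ is convex, and its $X$-marginals are absolutely continuous with respect to a single probability measure $\mu$.

(b) Membership in $\mathcal M$ depends only on the laws of $(X,V(1))$ and $(X,V(0))$.

(c) The variables $S(z)Y(z)$ are uniformly integrable over $\mathcal M$.

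Subject to (c), the choice $X=(W,Z)$ accommodates any convex restriction on the two counterfactual marginal laws. Examples are bounds on density ratios and divergence budgets shared across covariate values. The set $\mathcal M$ need not be closed.

For $s\le t$, define the scores
$$\alpha_{s,t}(v)=\begin{cases}\min(v,t),&v\in\mathbb R,\\ s,&v=\dagger,\end{cases}\qquad\quad \beta_{s,t}(v)=\begin{cases}\max(v,s),&v\in\mathbb R,\\ t,&v=\dagger.\end{cases}$$
With the supremum taken over bounded measurable functions $s\le t$ of $X$, put
$$\Phi(\lambda)=\sup_{s\le t}\ \inf_{Q\in\mathcal M}E_Q\big[\alpha_{s(X),t(X)}\{V(1)\}-\beta_{s(X),t(X)}\{V(0)+\lambda\}\big].\tag{3.1}$$

**Theorem 3.1.** *Under Assumptions 1 and 2,*
$$\Phi(\lambda)=\inf_{Q\in\mathcal M}E_Q\big[1_{g_0}\{Y(1)-Y(0)-\lambda\}\big].\tag{3.2}$$
*The identified set of the SACE is an interval, and its lower endpoint is*
$$L=\sup\{\lambda:\Phi(\lambda)\ge0\},\tag{3.3}$$
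*with $\sup\emptyset=-\infty$. If $\pi_{\min}>0$, then $L$ is the unique zero of $\Phi$, and $|\Phi(\lambda)|\ge\pi_{\min}|\lambda-L|$.*

The proof is in Appendix A.2. The inner infimum in (3.1) is a sharp bound on an ordinary difference of two means, and involves no principal strata. The linearization of the ratio in (3.2) goes back to Dinkelbach (1967), and is also used by Ji et al. (2023) and Semenova et al. (2026). Under ignorability, $s$ and $t$ play the role of the trimming cutoffs in the latter paper.

## 4 Nonparametric bounds with limited confounding

### 4.1 Limits on each potential outcome

A *distortion* is a continuous, concave, nondecreasing map $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$ and $\gamma(1)=1$. It satisfies $\gamma(p)\ge p$.

**Assumption 3 (Limited confounding).** There are given distortions $\gamma_{zw}$, measurable in $w$, such that for $z=0,1$, almost every $w$ and every Borel set $B\subset\mathbb R\cup\{\dagger\}$,
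$$\Pr\{V(z)\in B\mid Z=1-z,W=w\}\le\gamma_{zw}\{P_{zw}(B)\}.$$
Moreover, $E\int_0^\infty\gamma_{zW}\{P_{zW}(|V|>y)\}\,dy<\infty$.

The identity distortion gives ignorability of each potential outcome. The choice
$$\gamma(p)=\min\{\Gamma p,\ 1-(1-p)/\Gamma\},\qquad\Gamma\ge1,\tag{4.1}$$
confines the density of the counterfactual law relative to $P_{zw}$ to $[1/\Gamma,\Gamma]$. This is Tan's marginal sensitivity model, and the last condition then reduces to
$$E\{E(S|Y|\mid Z=z,W)\}<\infty,\qquad z=0,1.\tag{4.2}$$
Covariate-dependent limits on the density give the marginal $c$-dependence model of Masten et al. (2025).

For $x=(w,d)$, let $\gamma_z^x$ be $\gamma_{zw}$ if $z\ne d$ and the identity if $z=d$. With $a=F_{11\cdot1w}(y)$ and $b=F_{01\cdot0w}(y-\lambda)$, define
$$h(y,x\mid\lambda)=\max\big\{-\gamma_1^x(a),\ \ 1-\gamma_1^x(a+P_{0\cdot1w})-\gamma_0^x(b+P_{0\cdot0w}),\ \ -\gamma_0^x(b)\big\}.\tag{4.3}$$

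**Theorem 4.1.** *Under Assumptions 1 and 3, the conclusions of Theorem 3.1 hold with $X=(W,Z)$ and*
$$\Phi(\lambda)=E\int_{-\infty}^{\infty}h(y,X\mid\lambda)\,dy.\tag{4.4}$$

The proof is in Appendix A.3. For identity distortions and $\lambda=0$, the entries of (4.3) are the first three entries of the lower integrand of Chen et al. (2024), with the denominator cleared. Their threshold-by-threshold method therefore becomes valid and sharp for the population effect once the control threshold is shifted by the candidate effect $\lambda$. Concavity of the distortions keeps it sharp under confounding.

### 4.2 A common unmeasured confounder

**Assumption 4 (Common confounder).** Condition (4.2) holds, and $Z\perp\{V(1),V(0)\}\mid W,U$ for some variable $U$. The odds of treatment given $(W,U)$ differ from the odds given $W$ by a factor of at most $\Gamma>1$.

This implies Assumption 3 with (4.1), but it also restricts the joint law of the potential outcomes. Suppressing $w$, define
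$$e_{z|z}=\frac{\Gamma e_z}{\Gamma e_z+e_{1-z}},\qquad e_{z|1-z}=\frac{e_z}{e_z+\Gamma e_{1-z}}.$$
For real numbers $s_u\le t_u$, $u=0,1$, put
$$\psi_{1u}=\alpha_{s_u,t_u}(V)/e_{1|u},\qquad\psi_{0u}=-\beta_{s_u,t_u}(V+\lambda)/e_{0|u}.$$
For a function $\psi$ of $V$, let $\mathrm{LT}_{zw}(\psi)$ be the integral over $(0,1/(1+\Gamma))$ of its quantile function under $P_{zw}$. Define
$$\Psi(w,s,t\mid\lambda)=\sum_{z=0}^1e_z(w)\Big\{\int\psi_{zz}\,dP_{zw}+\mathrm{LT}_{zw}(\psi_{z,1-z}-\psi_{zz})\Big\}.$$

**Theorem 4.2.** *Under Assumptions 1 and 4, the conclusions of Theorem 3.1 hold with*
$$\Phi(\lambda)=E\sup_{s_0\le t_0,\ s_1\le t_1}\Psi(W,s,t\mid\lambda).$$
*The function $\Psi$ is concave in the four variables $(s,t)$.*

The proof is in Appendix A.4.

## 5 Estimation

Consider Assumption 3 with the distortion (4.1). Fix $\Gamma\ge1$, $q>1$ and $\epsilon\in(0,1/2]$. Let $\mathcal P_k$ contain all observed laws satisfying
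$$W\in\{1,\dots,k\},\qquad\min_ze_z(W)\ge\epsilon,\qquad\pi_{\min}\ge\epsilon,\qquad E(S|Y|^q)\le1.$$
The covariate distribution and propensity score are unknown. For $n$ independent observations, put
$$\rho=\min\Big\{1,\ \frac{k}{n\log(ek)}\Big\}.$$

**Theorem 5.1.** *There are constants $c,C>0$, depending only on $(\Gamma,q,\epsilon)$, such that for all $n,k\ge1$,*
$$c\,\rho^{\,1-1/\min(q,2)}\ \le\ \inf_{\hat L}\sup_{P\in\mathcal P_k}E_P|\hat L-L|\ \le\ C\,\rho^{\,1-1/\min(q,2)}.$$

The proof is in Appendices A.5 and A.6. Uniformly consistent estimation is thus possible exactly when $k=o(n\log n)$, which allows more covariate levels than subjects. A uniform root-$n$ rate is possible exactly when $k$ is bounded and $q\ge2$. Both statements include the ignorable case $\Gamma=1$.

We now describe the estimator. Replace $q$ by $\min(q,2)$. We have $|L|\le\Lambda=\Gamma/\epsilon^2$, so $\hat L=0$ suffices when $\rho=1$. Suppose $\rho<1$.

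Let $\nu=(\nu_{zj})\in[0,\infty)^6$ be a table indexed by arm $z$ and category $j\in\{-,+,\dagger\}$. Write $\nu_z=\sum_j\nu_{zj}$ and $p_{zj}=\nu_{zj}/\nu_z$. Let $h^{(d)}$ be (4.3) for treatment group $d$, evaluated at $a=p_{1-}$, $b=p_{0+}$ and death probabilities $p_{z\dagger}$. Define
$$H(\nu)=\sum_{d=0}^1\min(\nu_d,\,4\nu_{1-d}/\epsilon)\,h^{(d)},\qquad f(v)=H(v^2),\quad v\in\mathbb R^6.$$
Squares are taken coordinatewise, and $H=0$ if $\nu_0\nu_1=0$.

Fix a smooth radial function $\chi_0$ on $\mathbb R^6$ that equals one near the origin and vanishes outside the unit ball. Put $T=\sqrt{\log(ek)}$, and let $K$ have Fourier transform $\chi_0(\omega/T)e^{|\omega|^2/4}$. For a table of counts $N$, define
$$\hat H(N)=E\{(f*K)(\xi)\mid N\},$$
where the $\xi_i\ge0$ are independent given $N$, with $\xi_i^2\sim\mathrm{Gamma}(N_i+1/2,1)$.

Draw $n^*\sim\mathrm{Poisson}(n/2)$. Return zero if $n^*>n$, and otherwise keep the first $n^*$ observations. Let $N_w(y,\lambda)$ count those with $W=w$, by arm and by whether $V+\lambda(1-Z)$ is at most $y$, exceeds $y$, or equals $\dagger$. With $M=\rho^{-1/q}$, set
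$$\hat\Phi(\lambda)=\frac2n\sum_{w=1}^k\int_{-M}^M\hat H\{N_w(y,\lambda)\}\,dy,\qquad\hat L=-\Lambda+\int_{-\Lambda}^{\Lambda}1\{\hat\Phi(\lambda)\ge0\}\,d\lambda.$$

**Remark 5.1.** Unbiased estimation of a smooth approximation, paired with a moment-matching lower bound, follows Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2016). For $q\ge2$, the rate has the same form as that for the $L_1$ distance between discrete laws (Jiao, Han and Weissman, 2018). Formula (4.4) makes this approach available, because its integrand depends on only six masses. The main additional work is to integrate the errors over infinitely many thresholds under a moment condition alone.

## 6 Numerical examples

In both examples, $W$ takes two equally likely values and $e_1(W)=1/2$.

**An ignorable treatment.** At $W=1$, the survival probability is $0.55$ in each arm, and survivors have $Y=1-Z$. At $W=2$, it is $1$ under treatment and $0.3$ under control, and survivors have $Y=Z$. The conditional effects are $-1$ and $1$. The always-survivor share ranges over $[0.1,0.55]$ at $W=1$ and equals $0.3$ at $W=2$.

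Both population bounds of Chen et al. (2024, Theorem 3.1) equal $(0.3-0.1)/0.4=1/2$. Formula (4.4) gives $2\Phi(\lambda)=0.3(1-\lambda)-0.55(1+\lambda)$ for $|\lambda|\le1$. Hence $L=-5/17$, and even the sign of the SACE is unidentified.

**A confounded treatment.** Let $\Gamma=2$. At $W=1$, the treated outcomes $0,1$ and the control outcomes $1,2$ each have probability $1/6$ within their arm, and all other subjects die. At $W=2$, everyone survives and $Y=Z/2$. At $\lambda=0$, the two levels have conditional contributions $-1/2$ and $1/2$ to (4.4). Thus $L=0$ under Assumption 3.

Under Assumption 4, the treatment probability given both potential outcomes lies in $[1/3,2/3]$. At $W=1$, give the score $2$ to $(Z,V)=(1,0)$ and $(0,2)$, the score $1/2$ to $V=1$, and the score $0$ to deaths. Every subject's expected score is at least $1_{g_0}\{Y(0)-Y(1)\}$, and the mean score is $5/12$. Hence $L\ge(1/2-5/12)/2>0$. Here Theorem 4.2 determines the sign and Theorem 4.1 does not.

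## 7 Discussion

Scoring death reduces the SACE problem to a family of problems about ordinary means, with no loss of sharpness. This allows ignorability and monotonicity to be dropped together, for arbitrary covariates and integrable outcomes. The estimation result is narrower. It concerns discrete covariates and the model (4.1), and it gives a rate but no limit distribution. We have not assessed the estimator's constants or its performance on data.

## Appendix A Proofs

### A.1 Two lemmas

Let $\Omega(v_1,v_0)$ equal $v_1-v_0$ when both arguments are real, and zero otherwise. Checking the four survival types gives, for $s\le t$,
$$\alpha_{s,t}(v_1)-\beta_{s,t}(v_0)\le\Omega(v_1,v_0).\tag{A.1}$$
The left side equals
$$-\int_{-\infty}^s1\{v_1\le y\}\,dy+\int_s^t\big[1-1\{v_1\le y\text{ or }v_1=\dagger\}-1\{v_0>y\text{ or }v_0=\dagger\}\big]dy-\int_t^\infty1\{v_0>y\}\,dy.\tag{A.2}$$

Let $P_1,P_0$ be laws on $\mathbb R\cup\{\dagger\}$ and $\gamma_1,\gamma_0$ distortions, all depending measurably on $X$. Write $A(y)=P_1(V\le y)$, $B(y)=P_0(V>y)$ and $d_z=P_z(V=\dagger)$. Define
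$$h_1=-\gamma_1(A),\qquad h_2=1-\gamma_1(A+d_1)-\gamma_0(B+d_0),\qquad h_3=-\gamma_0(B),\qquad h=\max_ih_i,$$
$$J(s,t)=\int_{-\infty}^sh_1+\int_s^th_2+\int_t^\infty h_3,\qquad\varepsilon_M=\sum_zE\int_M^\infty\gamma_z\{P_z(|V|>y)\}\,dy.$$
Suppose $\varepsilon_0<\infty$.

**Lemma A1.** *We have $E\int|h|<\infty$, and $J(s,t)\le\int h$ whenever $s\le t$. For each $M>0$, there are measurable functions $-M\le s\le t\le M$ of $X$ with $EJ(s,t)\ge E\int h-2\varepsilon_M$.*

*Proof.* Since $\gamma_z(p)\ge p$,
$$h_1\le h\le P_0(V\le y),\qquad h_3\le h\le P_1(V>y).\tag{A.3}$$
This gives integrability, and the bound on $J$ is immediate. By concavity, both
$$h_2-h_1=1-\{\gamma_1(A+d_1)-\gamma_1(A)\}-\gamma_0(B+d_0)$$
and
$$h_3-h_2=\gamma_1(A+d_1)+\{\gamma_0(B+d_0)-\gamma_0(B)\}-1$$
are nondecreasing in $y$. The smallest index $i(y)$ attaining the maximum is therefore nondecreasing.

Let $s+M$ and $M-t$ be the lengths of the subsets of $[-M,M]$ on which $i=1$ and $i=3$, respectively. They are measurable by Fubini's theorem. The integrand of $J(s,t)$ equals $h$ almost everywhere on $[-M,M]$. By (A.3), the expected loss outside this interval is at most $2\varepsilon_M$. ∎

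**Lemma A2.** *For identity distortions, there is a coupling of $P_1$ and $P_0$, measurable in $X$, under which $E(\Omega\mid X)\le\int h$.*

*Proof.* Put $p_z=1-d_z$. For $0<\xi<p_z$, define respectively
$$y_1(\xi)=\inf\{y:A(y)\ge\xi\},\qquad y_0(\xi)=\inf\{y:B(y)\le\xi\},$$
and put $y_z(\xi)=\dagger$ for $\xi\ge p_z$. If $\xi$ is uniform on $(0,1)$, then $y_z(\xi)\sim P_z$.

Let $b^*=\sup_y\min\{A(y),B(y)\}$ and $\pi=\max(b^*,p_0+p_1-1)$, so that $\pi\le\min(p_0,p_1)$. By right continuity the supremum may be taken over rationals, so $\pi$ is measurable. Since $A$ is nondecreasing and $B$ is nonincreasing, $\min(A,B)\le b^*\le\max(A,B)$ at every $y$.

Pair $y_1(\xi)$ with $y_0(\xi)$ for $\xi<\pi$, and with $y_0(1+\pi-\xi)$ for $\xi>\pi$. This preserves both marginals. Because $\pi\ge p_0+p_1-1$, no pair with $\xi>\pi$ has two real entries. Therefore
$$E(\Omega\mid X)=\int_0^\pi(y_1-y_0)\,d\xi=\int\{\pi-\min(\pi,A)-\min(\pi,B)\}\,dy.$$
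If $\pi\le\max(A,B)$, the last integrand is $-\min(A,B)=\max(h_1,h_3)$. Otherwise $\pi>b^*$, so $\pi=p_0+p_1-1$ and the integrand is $h_2$. ∎

### A.2 Proof of Theorem 3.1

To prove (3.2), shift $V(0)$ so that $\lambda=0$. Write $\phi=\inf_QE_Q\Omega$, and let $\mathcal E(Q;s,t)$ be the expectation in (3.1). By (A.1), $\Phi(0)\le\phi$.

For the converse, let $\mathcal K_M=\{(s,t)\in L^2(\mu)^2:-M\le s\le t\le M\}$. Fix $Q\in\mathcal M$, and apply the lemmas to its conditional marginals given $X$, with identity distortions. By (A.2), $\mathcal E(Q;s,t)=E_QJ(s,t)$. The coupling in Lemma A2 belongs to $\mathcal M$ by Assumption 2(b), so $E_Q\int h\ge\phi$. Lemma A1 now yields
$$\inf_Q\sup_{\mathcal K_M}\mathcal E(Q;s,t)\ge\phi-2\sup_Q\varepsilon_M(Q).$$
The last term tends to zero as $M\to\infty$ by Assumption 2(c).

We use the following form of the minimax theorem of Fan (1953). If a real function is concave and upper semicontinuous on a compact convex set in one argument, and convex on a convex set in the other, then the supremum and infimum may be exchanged.

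The set $\mathcal K_M$ is convex and weakly compact. The function $\mathcal E$ is affine in $Q$ and concave in $(s,t)$. It is norm-continuous on $\mathcal K_M$, because the scores are Lipschitz in $(s,t)$ and bounded convergence in $\mu$-measure implies convergence in $L^1(Q)$. Hence it is weakly upper semicontinuous. Exchanging the extrema and letting $M\to\infty$ gives $\Phi(0)\ge\phi$.

By (3.2), $\Phi(\lambda)\ge0$ exactly when every $Q$ with $Q(g_0)>0$ has SACE at least $\lambda$. This is (3.3). The SACE is continuous along the segment between any two such laws, so its range is an interval.

If $\pi_{\min}>0$, then $L$ is finite and $\Phi(\lambda)=\inf_QQ(g_0)\{\mathrm{SACE}(Q)-\lambda\}$. This is at least $\pi_{\min}(L-\lambda)$ for $\lambda\le L$, and at most $-\pi_{\min}(\lambda-L)$ for $\lambda\ge L$. ∎

### A.3 Proof of Theorem 4.1

With $X=(W,Z)$, the data fix the law of $X$ and the conditional law of $V(Z)$. Assumption 3 imposes convex restrictions on the other conditional marginal and bounds the tails uniformly. Thus Assumption 2 holds.

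Again take $\lambda=0$, and define $J$ using $P_z=P_{zW}$ and $\gamma_z=\gamma_z^X$. Fix bounded measurable $s\le t$. Every indicator in (A.2) has a negative sign, so $\mathcal E(Q;s,t)\ge EJ(s,t)$ for all $Q\in\mathcal M$. We attain equality by the usual construction for Choquet integrals (Denneberg, 1994).

Put $\eta_1(v)=v$ and $\eta_0(v)=-v$ for real $v$, with $\eta_1(\dagger)=s$ and $\eta_0(\dagger)=-t$. The events in (A.2) are then $\{\eta_1\le y\}$ and $\{\eta_0<-y\}$. Given $X$, draw $V\sim P_z$ and let $F$ be the distribution function of $\eta=\eta_z(V)$. With an independent uniform variable $\zeta$, set
$$\xi=F(\eta-)+\zeta\{F(\eta)-F(\eta-)\}.$$
Then $\xi$ is uniform. Reweight the law of $(V,\zeta)$ by the density $\gamma_z'(\xi)$.

Since $\gamma_z'$ is nonincreasing, an event of original probability $p$ receives probability at most $\int_0^p\gamma_z'=\gamma_z(p)$. An event $\{\eta\le y\}$ or $\{\eta<y\}$ of probability $p$ coincides almost surely with $\{\xi\le p\}$, so it receives exactly $\gamma_z(p)$.

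The construction is measurable in $X$ and leaves the law of $V(Z)$ unchanged. The conditional product of the two reweighted marginals thus lies in $\mathcal M$ and attains $EJ(s,t)$. Hence $\Phi(0)=\sup_{s\le t}EJ(s,t)$, which equals $E\int h$ by Lemma A1. ∎

### A.4 Proof of Theorem 4.2

We first reduce to a binary confounder, as in the reduction to randomized response of Kairouz, Oh and Viswanath (2015). Since $\Pr(Z=1\mid W,U)\in[e_{1|0},e_{1|1}]$, we can draw $U'\in\{0,1\}$ from $(W,U)$ so that
$$E(e_{1|U'}\mid W,U)=\Pr(Z=1\mid W,U).$$
Redrawing $Z$ with success probability $e_{1|U'}$ leaves the law of $(W,Z,V(1),V(0))$ unchanged. We may therefore take $U$ binary, with $\Pr(Z=z\mid W,U=u)=e_{z|u}$. Bayes' rule then forces $\Pr(U\ne Z\mid W,Z)=1/(1+\Gamma)$.

Take $X=(W,U)$, whose law is now fixed. Agreement with the data is a linear restriction on the laws of $(X,V(z))$. Also $e_z/e_{z|u}\le\Gamma$, so (4.2) gives uniform integrability. Thus Assumption 2 holds.

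Each compatible law determines functions
$$r_z(w,v)=\Pr(U\ne Z\mid W=w,Z=z,V=v)\in[0,1],\qquad\int r_z\,dP_{zw}=\frac1{1+\Gamma}.$$
Conversely, any such pair defines a law of $(W,U,Z,V)$ with propensities $e_{z|u}$. Giving $V(z)$ the law of $V$ conditional on $(W,U,Z=z)$ then produces a compatible law. Inverse probability weighting gives
$$\mathcal E(Q;s,t)=E\psi_{ZU}=E\{\psi_{ZZ}+r_Z(\psi_{Z,1-Z}-\psi_{ZZ})\}.$$
This is minimized by taking $r_z=1$ below the conditional $1/(1+\Gamma)$ quantile of the difference, $r_z=0$ above it, and the necessary fraction at it. The minimum is $E\Psi$. For each $w$, $\Psi$ is an infimum of concave functions of $(s,t)$, and hence is concave.

Finally, $\Psi$ is continuous in $(s,t)$, and integrable for bounded choices. Enumerate a countable dense set of admissible $(s,t)$, and choose at each $w$ the best of the first $j$ points. Monotone convergence as $j\to\infty$ moves the supremum inside the expectation. ∎

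### A.5 Proof of the upper bound in Theorem 5.1

Constants below depend only on $(\Gamma,q,\epsilon)$, and $\delta>0$ is a sufficiently small such constant. For a table $\nu$, write $\theta=\sqrt\nu$ and
$$\tau=\nu_{1-}+\nu_{0-},\qquad\kappa_1=\nu_{0-}+\nu_{0+},\qquad\kappa_2=\nu_{1\dagger},\qquad m=\sum_{i=1}^2\sqrt{\kappa_i}\,1\{\tau\ge\delta\kappa_i\}.$$

**Lemma A3.** *Suppose $\min_z\nu_z\ge\epsilon(\nu_0+\nu_1)$. There is $\ell\in\mathbb R^6$ such that $r(v)=f(v)-f(\theta)-\ell\cdot(v^2-\nu)$ satisfies*
$$|r(\theta+u)|\le C(|u|^2+m|u|),\qquad u\in\mathbb R^6.$$
*The entries $\ell_{z-}$ are bounded by $C$ and the others by $C\tau/(\nu_0+\nu_1)$, with $\ell=0$ if $\nu=0$.*

*Proof.* We first show that
$$|f(\theta+u)-f(\theta)|\le C|u|(\sqrt{\kappa_1}+|u|).\tag{A.4}$$
The weights in $H$ are at most $C\min(\nu_0,\nu_1)$, so $H$ is Lipschitz. The entries of $h^{(d)}$ are built from the four terms
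$$\gamma_1(p_{1-}),\qquad\gamma_1(p_{1-}+p_{1\dagger}),\qquad1-\gamma_0(1-p_{0-}),\qquad\gamma_0(p_{0+}).$$
Each has the form $G(p)$, where $G(0)=0$, $1/\Gamma\le G'\le\Gamma$ and $|\nu_i\partial_ip|\le p$. Thus $|\nu_i\partial_iG(p)|\le\Gamma^2G(p)$ almost everywhere.

The last two terms are at most $\Gamma\kappa_1/\nu_0$. If one of the first two appears in a maximal entry, it is at most $2\Gamma\kappa_1/\nu_0$, because that entry is at least $-\gamma_0(p_{0+})$. It follows that $|\nu_i\partial_iH|\le C\kappa_1$. Together with $|\partial_iH|\le C$, this gives $|\nabla f|\le C\sqrt{\kappa_1}$ almost everywhere. Since $\sqrt{\kappa_1}$ is 1-Lipschitz in $\theta$, (A.4) follows.

If $\tau\ge\delta\kappa_1$, then (A.4) proves the lemma with $\ell=0$.

Suppose $\tau<\delta\kappa_1$, and consider the ball $|u|^2\le\delta\kappa_1$. In the table $(\theta+u)^2$, the arm totals are within a factor of two of $\nu_z$, so the weights in $H$ equal those totals. This table also has $p_{z-}\le C\delta p_{0+}$. Hence the third entry of $h^{(d)}$ is dominated by the first.

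Moreover, $\gamma_1(p_{1-}+p_{1\dagger})$ may be replaced by its initial linear piece. Indeed, beyond the kink both versions of the second entry lie below the first entry. On the ball, therefore,
$$f=-\varphi_{1-}+(\varphi_{0-}/\Gamma-\varphi_{1\dagger})_+,$$
where $\varphi_{zj}(v)$ is $(\nu_1+\Gamma\nu_0)p_{zj}$ evaluated at the table $v^2$. Each $\varphi_{zj}$ is $v_{zj}^2$ times a smooth, positive function homogeneous of degree zero. As the arm totals are comparable, $\varphi_{zj}$ has bounded Hessian and $\sqrt{\varphi_{zj}}$ is Lipschitz on the ball. We choose a smooth part $f^*$ in two cases.

- If $\tau\ge\delta\kappa_2$, take $f^*=\varphi_{0-}/\Gamma-\varphi_{1-}$. Then $f^*-f=\min(\varphi_{0-}/\Gamma,\varphi_{1\dagger})$ is the square of a Lipschitz function whose value at $\theta$ is at most $C\sqrt{\kappa_2}$. Its increment is at most $C|u|(\sqrt{\kappa_2}+|u|)$.
- If $\tau<\delta\kappa_2$, take $f^*=-\varphi_{1-}$. Then $f-f^*$ vanishes for $|u|^2\le\delta\kappa_2$. Elsewhere on the ball it is at most $C(\tau+|u|^2)\le C|u|^2$.

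Let $\ell$ be the gradient of $f^*$ with respect to the table, at $\nu$. It has the stated bounds. The function $f^*(v)-\ell\cdot v^2$ has zero gradient at $\theta$ and bounded Hessian, which proves the claim on the ball.

Outside the ball, use (A.4) and $|\ell\cdot\{(\theta+u)^2-\nu\}|\le C(\sqrt\tau\,|u|+|u|^2)$. Both bounds are at most $C|u|^2$ there. ∎

**Error at one threshold.** Analyze the estimator with an unlimited supply of observations, so that the retained sample is a Poisson process. The event $n^*>n$ changes the risk by at most $Ce^{-cn}$, which is absorbed by the claimed rate.

Let $N$ have independent Poisson entries with means $\nu$. The classical Poisson mixture representation of the noncentral chi-square law gives $2\xi_i^2\sim\chi_1^2(2\nu_i)$. Thus $\xi$ has the law of the coordinatewise absolute value of $\theta+\zeta$, where $\zeta\sim N(0,I/2)$.

From its Fourier transform, $K$ is radial, $\int K=1$ and $\int u_i^2K=-1/2$. The derivatives of that transform up to order ten are bounded by $CT^{10}e^{T^2/4}$ and supported in a ball of radius $T$. Therefore
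$$\int(1+|u|^2)|K|\le CT^{16}e^{T^2/4}\le Ck^{1/3}.$$
The convolution $K_T$ of $K$ with the density of $\zeta$ has transform $\chi_0(\omega/T)$. Hence $\int|u|^j|K_T|\le CT^{-j}$ for $j=1,2$.

Since $E(\xi_i^2\mid N)=N_i+1/2$, Lemma A3 gives
$$\hat H(N)-H(\nu)=\ell\cdot(N-\nu)+\eta,\qquad\eta=E\{(r*K)(\xi)\mid N\}.$$
The function $r*K$ is even in every coordinate. Thus $E\eta=(r*K_T)(\theta)$, and by Lemma A3 and Jensen's inequality,
$$|E\eta|\le C(m/T+1/T^2),\qquad\|\eta\|_2\le Ck^{1/3}(m+1).\tag{A.5}$$

**Integration over thresholds.** Fix $|\lambda|\le\Lambda$ and let $\nu_w(y)=EN_w(y,\lambda)$. By Theorem 4.1,
$$\Phi(\lambda)=\frac2n\sum_w\int H\{\nu_w(y)\}\,dy.$$
Apply Lemma A3 for $y<0$. For $y>0$, apply it after exchanging both the arms and the labels $\pm$, which leaves $H$ unchanged.

Let $\bar Y=S\min\{|Y+\lambda(1-Z)|,M\}$ and $\sigma_w^2=nE\{\bar Y^21(W=w)\}$. Then $\sum_w\sigma_w^2\le CnM^{2-q}$. On either half-line the $\kappa_i$ do not depend on $y$, while $\tau(y)\le\sigma_w^2/y^2$ for $|y|\le M$. So $\tau(y)\ge\delta\kappa_i>0$ forces $|y|\le\sigma_w/\sqrt{\delta\kappa_i}$, and
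$$\int_{-M}^Mm(y)\,dy\le C\sigma_w.\tag{A.6}$$

The statistic $\int_{-M}^M\ell(y)\cdot N_w(y,\lambda)\,dy$ is a sum over the subjects with $W=w$. By the bounds on $\ell$, each summand is at most $C\{\bar Y+E(\bar Y\mid W=w)\}$ in absolute value. The variance of this compound Poisson sum is therefore at most $C\sigma_w^2$.

By (A.5), (A.6) and Minkowski's inequality, the integrated error at level $w$ has bias at most $C(\sigma_w/T+M/T^2)$ and variance at most $Ck^{2/3}(\sigma_w^2+M^2)$. Different levels are independent, and $k^{1/3}\le C\sqrt k/T^2$.

Also $|H|\le C\tau$ by (A.3), so omitting $|y|>M$ changes $\Phi$ by at most $CM^{1-q}$. Summing over $w$ with the Cauchy–Schwarz inequality gives
$$\|\hat\Phi(\lambda)-\Phi(\lambda)\|_2\le C\big(\rho^{1/2}M^{1-q/2}+\rho M+M^{1-q}\big)\le C\rho^{1-1/q}.$$

Finally, $|\hat L-L|$ is at most the length of the set where $\hat\Phi$ has the wrong sign. The last assertion of Theorem 3.1 and Chebyshev's inequality yield
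$$E|\hat L-L|\le\int\min\Big\{1,\frac{C\rho^{2-2/q}}{(\lambda-L)^2}\Big\}\,d\lambda\le C\rho^{1-1/q}.\qquad∎$$

### A.6 Proof of the lower bound in Theorem 5.1

**Lemma A4.** *There are absolute constants $C_0,c,C>0$ with the following property. Let $D\ge C_0$ be an integer, $\bar x\ge C_0/D$ and $\Delta=\sqrt{\bar x/D}$. Then there are laws $\mu_\pm$ on $[0,\infty)$ such that*
$$\int(x-\bar x)^2\,d\mu_\pm\le C\Delta^2,\qquad\Big|\int\min(x,\bar x)\,d(\mu_+-\mu_-)\Big|\ge c\Delta,$$
*and their Poisson mixtures are within total variation distance $e^{-2D}$.*

*Proof.* Put $\varrho=10^{-3}\max(D,\sqrt{\bar xD})$, and choose $t_0\in(0,\pi/2]$ with $\varrho(1-\cos t_0)=\min(\bar x,\varrho)$. Then $t_0\asymp\min(1,\sqrt{\bar x/\varrho})$. Consequently $\varrho t_0/D\asymp\Delta$, and $Dt_0$ is large when $C_0$ is large. Define
$$x(t)=\bar x+\varrho(\cos t_0-\cos t)\in[\max(0,\bar x-\varrho),\ \bar x+2\varrho].$$

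Take a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1,2]$ and equal to one on $[5/4,7/4]$. On the circle, set
$$\sigma(t)=\sum_j\chi(j/D)\cos\{j(t-t_0)\}.$$
Poisson summation gives $|\sigma(t_0+u)|\le CD(1+D|u|)^{-6}$ for $|u|\le\pi$. Since some coefficient $\chi(j/D)$ equals one, $\int|\sigma|\asymp1$.

Let $\mu_\pm$ be the images under $x(\cdot)$ of the normalized positive and negative parts of $\sigma$. All frequencies of $\sigma$ exceed $D$, so the two parts have equal mass and $\mu_\pm$ share their first $D$ moments. The second-moment bound follows from the decay of $\sigma$ and $|x(t_0+u)-\bar x|\le\varrho(t_0|u|+u^2)$.

Direct integration gives
$$\int\{\bar x-x(t)\}_+\sigma(t)\,dt=2\varrho\sum_j\chi(j/D)\cos(jt_0)\,\frac{\cos t_0\sin(jt_0)-j\sin t_0\cos(jt_0)}{j(j^2-1)}.$$
Since $Dt_0$ is large,
$$\sum_j\chi(j/D)\cos^2(jt_0)=\tfrac12\sum_j\chi(j/D)+\tfrac12\sigma(3t_0)\ge cD.$$
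The integral therefore has absolute value at least $c\varrho t_0/D-C\varrho/D^2\ge c'\Delta$. This proves the separation.

Let $\mathsf p_x$ be the Poisson mass function and $x^*=\bar x+\varrho$. Then
$$\sum_i\frac{\mathsf p_x(i)\,\mathsf p_{x'}(i)}{\mathsf p_{x^*}(i)}=\exp\frac{(x-x^*)(x'-x^*)}{x^*}.$$
We have $|x(t)-x^*|\le2\varrho$ and $\varrho^2/x^*\le10^{-3}D$. By the Cauchy–Schwarz inequality and moment matching, the squared total variation distance is at most
$$\sum_{j>D}\frac{(4\varrho^2/x^*)^j}{j!}\le\sum_{j>D}(4e\cdot10^{-3})^j\le e^{-4D}.\qquad∎$$

**Construction for large $k$.** Let $k$ exceed a large constant, and put $D=\lceil\log k\rceil$. Take $\bar x=\max(n/k,C_0/D)$ if $q\ge2$, and $\bar x=C_0/D$ if $q<2$. Put
$$n'=100\max(n,k\bar x),\qquad M=\{n'/(100k\bar x)\}^{1/q}.$$
Draw $x_1,\dots,x_{k-1}$ independently, either all from $\mu_+$ or all from $\mu_-$. Define a finite measure on the observations as follows.

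Level $k$ has mass $n'/2$ in each arm, and everyone there survives with $Y=0$. Level $w<k$ has mass $(x_w+\bar x)/2$ in each arm. Its treated survivors have $Y=0$ and mass $a_w$, and its control survivors have $Y=M$ and mass $b_w$, where
$$(a_w,b_w)=\begin{cases}(x_w,\ \bar x)/4,&\Gamma=1,\\ \big(\bar x+(\Gamma^2-1)x_w,\ \Gamma\bar x\big)/(4\Gamma^3),&\Gamma>1.\end{cases}$$

The normalized measure has propensity $1/2$ and satisfies the moment condition. When $\sum_wx_w\le2k\bar x$, level $k$ has probability at least $1/2$, so the law belongs to $\mathcal P_k$.

Survival probabilities at the levels $w<k$ are at most $1/(1+\Gamma)$. Theorem 4.1 therefore gives
$$L=-\frac{M\Sigma}{n'+\Sigma},\qquad\Sigma=\sum_{w<k}\{\min(a_w,\Gamma b_w)+\min(\Gamma a_w,b_w)\}\le n'.$$
Here $\Sigma$ is a nonrandom term plus $c_\Gamma\sum_w\min(x_w,\bar x)$, with $c_\Gamma>0$.

By Lemma A4 and Chebyshev's inequality, there is a fixed number $L^*$ such that the following holds with probability at least $0.95$ under each prior. The law belongs to $\mathcal P_k$, and $L$ is at distance at least $\eta=cMk\Delta/n'$ from $L^*$, on opposite sides for the two priors.

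**Testing.** Observe a Poisson process with the constructed measure as its intensity. At level $w<k$, the four intensities are affine in $x_w$, with nonnegative intercepts and nonnegative slopes summing to one. The counts can therefore be generated from one $\mathrm{Poisson}(x_w)$ variable by splitting it and adding independent Poisson noise. Hence the two mixture experiments are within total variation distance $ke^{-2D}\le1/k$.

With probability at least $0.95$, the process supplies $n$ independent draws from the normalized measure. An estimator with maximum risk below $\eta/20$ would then distinguish the priors with error at most $0.15$ under each. This contradicts the total variation bound. The minimax risk is consequently at least a constant times
$$M\,\frac{k\bar x}{n'}\,(\bar xD)^{-1/2}.$$
For $q\ge2$, we have $M=1$, $k\bar x/n'=1/100$ and $(\bar xD)^{-1}\asymp\rho$. For $q<2$, we have $\bar xD=C_0$, $k\bar x/n'\asymp\rho$ and $M\asymp\rho^{-1/q}$. Both cases give the stated rate.

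**Bounded $k$.** Take $W$ constant, propensity $1/2$ and no deaths. Let the control outcome be zero, and let the treated outcome be $-M$ with probability $p\le1/(1+\Gamma)$ and zero otherwise. Then $L=-Mp(1+\Gamma)/2$. Put $p^*=1/(2+2\Gamma)$.

For $q\ge2$, take $M=1$ and compare $p=p^*$ with $p=p^*(1+c/\sqrt n)$. For $q<2$, take $M=n^{1/q}$ and compare $p=0$ with $p=p^*/n$. In each case both laws belong to $\mathcal P_k$, and the total variation distance between their $n$-fold products is bounded away from one. Their values of $L$ differ by order $n^{-1/2}$ and $n^{1/q-1}$, respectively. Le Cam's two-point bound completes the proof. ∎
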